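\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Learning General Halfspaces with Membership Queries:\\ A Simple Proof via Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
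\maketitle

\begin{abstract}
Diakonikolas, Kane, and Ma proved that general halfspaces under the Gaussian distribution on $\R^d$ can be learned efficiently, to error $O(\opt)+\eps$, from $\tilde O(\min\{1/p,1/\eps\}+d\cdot\polylog(1/\eps))$ membership queries. Here $\opt$ and $p$ are the error and the bias of the best halfspace. We give a short proof of this theorem. Our learner adds up a constant number of minority examples, searches toward their sum to find $O(d)$ points near the decision boundary, and fits a hyperplane by one linear program. It needs no warm start, iterative localization, or guess of $\opt$. The proof also removes the extra logarithmic factors: for constant confidence, $O(\min\{1/p,1/\eps\}+d\log(1/\eps))$ queries suffice. The same sums shorten the proof of the companion lower bound for pool-based active learning.
\end{abstract}

\section{Introduction}

When labels are expensive, a learner can gain a great deal by choosing which points to have labeled. In pool-based active learning, it makes \emph{label queries}, which are confined to a random unlabeled sample. In learning with \emph{membership queries}~\cite{Ang88}, it may ask about any point it can construct. We consider these models for halfspaces $h(x)=\sgn(w\cdot x+t)$ under the standard Gaussian distribution. The labels may be arbitrary, and the goal is error $O(\opt)+\eps$, where $\opt$ is the error of the best halfspace.

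For homogeneous halfspaces ($t=0$), efficient learners reach this goal with a number of labels polylogarithmic in $1/\eps$~\cite{ABL17,YZ17}. A large threshold causes two difficulties. The minority class has small mass $p$, so about $1/p$ random queries are spent on each minority example. Moreover, the Gaussian density falls quickly past the boundary, so labels deep inside the minority class can be corrupted at almost no cost in $\opt$. The passive learners of~\cite{DKS18,DKTZ22} handle general thresholds with $\poly(d/\eps)$ labels. Diakonikolas, Kane, and Ma~\cite{DKM24} showed that with membership queries the costs of the bias and of the dimension add instead of multiplying: $\tilde O(\min\{1/p,1/\eps\}+d\cdot\polylog(1/\eps))$ queries are enough.

Their proof is long, and we know of no simpler one. Later work on ReLU regression~\cite{DKM26} uses its initialization as a black box. We give an elementary proof of their theorem \cite[Theorem~1.2]{DKM24}, in the following sharper form.

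\begin{theorem}[Main Algorithmic Result]\label{th main}
There is an algorithm with the following guarantee under the Gaussian distribution on $\R^d$. For every labeling function $y$ and all $\eps,\delta\in(0,1)$, with probability at least $1-\delta$ it asks at most
\[
M=O\Big(\big(\min\{1/p,1/\eps\}+d\log(2/\eps)\big)\log(2/\delta)\Big)
\]
membership queries, takes $\poly(d,M)$ time, and returns a halfspace $\hat h\in H$ with $\err(\hat h)\le O(\opt)+\eps$. Here $p$ is the bias of an optimal halfspace. The algorithm is given neither $p$ nor $\opt$.\footnote{As in~\cite{DKM24}, the number of queries is random because $p$ must be estimated. The bound with $1/\eps$ in place of the minimum holds in every run.}
\end{theorem}

The term $d\log(1/\eps)$ is necessary even without noise~\cite{KMT93}. The other result of~\cite{DKM24} is that label queries cannot replace membership queries here. We include a shorter proof of that result too, although Theorem~\ref{th main} does not depend on it.

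\begin{theorem}[Lower Bound for Label Queries]\label{th low}
There is a constant $c>0$ such that the following holds whenever $p\in(0,1/2]$, $m\ge2$, and $\log^2(1/p)\log m\le cd$.\footnote{The proof in~\cite{DKM24} also needs this condition, so that its parameter $k$ is at least $1$. Some such condition is necessary, as the case $d=1$ shows.} Suppose a learner makes at most $cd/(p\log^{5/2}(1/p)\log m)$ label queries to a pool of $m$ Gaussian points. Then for some noiseless target halfspace of bias $p$, with probability at least $2/3$ the halfspace it returns has error greater than $p/2$.
\end{theorem}

\paragraph{Line Search {\em vs} Localization}
The algorithm of~\cite{DKM24} guesses $\opt$ and the threshold, and computes a warm start by one of two procedures, depending on how extreme the threshold is. It improves the warm start by rounds of localized gradient descent and then selects among the results by a tournament.

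We replace these steps with one observation. Add $k$ minority examples and divide by $\sqrt k$ rather than by $k$. The resulting point $a$ lies deep in the minority class, yet its component orthogonal to the unknown normal is still standard Gaussian. For a fresh Gaussian $g$, the arc $\lambda a+\sqrt{1-\lambda^2}\,g$ therefore crosses the boundary at a small value of $\lambda$, and each of its points has a standard Gaussian orthogonal component. So the adversary cannot aim its noise at the arc, and the analysis of a search along the arc is one-dimensional. A union bound shows that most searches end near the boundary, and $\ell_1$ regression tolerates the others. The same argument covers small and large thresholds.

\paragraph{Related Work}
Finding boundary points by bisection and solving for the hyperplane is a classical method for noiseless labels~\cite{Bau91,LM05}; see~\cite{CHK17} for membership queries with random noise. The idea of querying Gaussian perturbations of a random minority example, and bounding their noise on average over that example, is from~\cite{DKM24}, building on~\cite{DKK24}. It is the closest precursor of our search. There it is applied to a single example and yields a warm start. Using dependent queries that each have the right distribution is the principle behind self-correction~\cite{BLR93}. Means of equally labeled examples are used to find localization centers in~\cite{DKLZ24,Zhe26}. Our regression lemma adapts the standard analysis of $\ell_1$ decoding~\cite{CT05,DMT07,KP19}, and we boost the confidence by the median method of~\cite{NY83}. The proof of Theorem~\ref{th low} keeps the decision-tree count of~\cite{DKM24}.

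\subsection{Preliminaries}\label{sec prelim}

\paragraph{Basic Notation}
Let $\phi$ be the standard normal density and $p(t)=\int_t^\infty\phi$. The class $H$ consists of the halfspaces $h_{w,t}(x)=\sgn(w\cdot x+t)$ with $\norm w=1$ and $t\ge0$. The \emph{depth} of $x$ with respect to $h_{w,t}$ is $-w\cdot x$. Thus $h_{w,t}$ is negative exactly at depths greater than $t$, and its \emph{bias} is $p(t)$. The \emph{distance} between $(w,t)$ and $(w',t')$ is $\norm{w-w'}+|t-t'|$. All implied constants are absolute, and we do not optimize them.

\paragraph{Problem Definitions}
We use the two models of~\cite{DKM24}.

\begin{definition}[Membership Queries and Label Queries]
A labeling function assigns to each $x\in\R^d$ a random sign $y(x)$. Put $\err(h)=\pr_{x\sim N(0,I)}(h(x)\ne y(x))$, and let $h^*=h_{w^*,t^*}$ minimize $\err$ over $H$, with error $\opt$ and bias $p$.\footnote{If the infimum is not attained, read $h^*\equiv1$ and $p=0$. This falls under the first case in Section~\ref{sec finish}.} A membership query at any $x\in\R^d$ returns a sample of $y(x)$. A label query does the same, but $x$ must belong to a given pool of independent $N(0,I)$ points.
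\end{definition}

\paragraph{Gaussian Facts}
We need three standard facts, which are justified in Appendix~\ref{app facts}.

\begin{fact}\label{fact tail}
Let $t\ge0$ and $\tau=1+t$. Then $\tau/2\le\phi(t)/p(t)\le\tau$, and hence $\ln(1/p(t))=\Theta(\tau^2)$. A standard normal conditioned to exceed $t$ has mean $\phi(t)/p(t)$ and variance at most $1$.
\end{fact}

\begin{fact}\label{fact distance}
If $t|t-t'|\le1$, then $h_{w,t},h_{w',t'}\in H$ disagree on a set of Gaussian measure at most $3\phi(t)(\norm{w-w'}+|t-t'|)$.
\end{fact}

\begin{fact}\label{fact design}
Let $g_1,\dots,g_n\sim N(0,I)$ be independent, where $n$ is a large enough constant times $d$. With probability at least $0.99$, every unit vector $u$ satisfies
\begin{equation}\label{eq design}
\sum_{i}(u\cdot g_i)^2\le4n\qquad\text{and}\qquad|\{i:u\cdot g_i\ge1\}|\ge n/7 .
\end{equation}
\end{fact}

\section{Learning General Halfspaces by Line Search: Proof of Theorem~\ref{th main}}

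A \emph{negative example} is a sample of $x\sim N(0,I)$ conditioned on $y(x)=-1$. An \emph{anchor} is the sum of $900$ independent negative examples, divided by $30$. The learner is Algorithm~\ref{alg main}. In it, $n=O(d)$ is as in Fact~\ref{fact design}, and $K=O(\log(2/\delta))$ is a large enough odd integer.

\begin{algorithm}[ht]
\caption{\textsc{Learn} (Agnostic learning with membership queries)}\label{alg main}
\begin{algorithmic}[1]
\State\label{line sample} Query independent $N(0,I)$ points until $k=1800K$ negative examples are found or $\lceil k/\eps\rceil$ queries are spent. Let $N$ be the number of queries made.
\State Set $\hat p=\min\{1/2,4k/N\}$ and $L=\lceil\ln(1/\hat p)\rceil$, and define $t_0\ge0$ by $p(t_0)=\hat p$.
\State If fewer than $k$ negative examples were found, \Return any halfspace with threshold $t_0$.
\For{each of $K$ trials}
\State Form anchors $a,a'$ from unused negative examples, and draw $g_1,\dots,g_n,g'\sim N(0,I)$.
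\State $x_i\gets\textsc{Cross}(a,g_i)$ for $i=1,\dots,n$. \Comment{\textbf{Find boundary points}}
\State\label{line lp} Minimize $\sum_i|v\cdot x_i+b|$ over $(v,b)$ with $v\cdot a=-1$. \Comment{\textbf{Fit the direction}}
\State $\hat w\gets v/\norm v$ and $\hat t\gets-\hat w\cdot\textsc{Cross}(a',g')$. \Comment{\textbf{Read off the threshold}}
\EndFor
\State Among the $K$ pairs $(\hat w,\hat t)$, select one whose median distance to the $K$ pairs is smallest.
\State \Return $\sgn(\hat w\cdot x+\max\{\hat t,t_0\})$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Cross}$(a,g)$ (Search along the arc $x(\lambda)=\lambda a+\sqrt{1-\lambda^2}\,g$, $|\lambda|\le1/2$)}\label{alg cross}
\begin{algorithmic}[1]
\State Query $x(0)=g$, and let $\sigma\in\{\pm1\}$ be the answer.
\State \textbf{Walk:} for $i=1,\dots,L$, query $x(\sigma i/(2L))$, stopping at the first answer $-\sigma$. If there is none, \Return $g$.
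\State \textbf{Bisect:} take the interval between the last two values of $\lambda$. Repeat $\lceil\log_2(1/\eps)\rceil$ times: query at its midpoint and keep the half whose endpoints received opposite answers.
\State \Return $x(\lambda)$ for an endpoint $\lambda$ of the final interval.
\end{algorithmic}
\end{algorithm}

The search walks before it bisects so that it stays away from the unreliable labels deep in the minority class. The next three subsections analyze the anchor, the search, and the linear program. None of them assumes that the halfspace in question is optimal, which will let us reuse the analysis for the threshold.

\subsection{Building an Anchor}

Fix $h=h_{w,t}\in H$ and write $\tau=1+t$. An \emph{ideal anchor for $h$} is a random vector $-Aw+z$, where $z\sim N(0,I-ww^\top)$, and the depth $A\in[10\tau,35\tau]$ is independent of $z$.

\begin{lemma}\label{lm anchor}
If $\err(h)\le10^{-5}p(t)$, then an anchor is within total variation distance $0.05$ of an ideal anchor for $h$.
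\end{lemma}

\begin{proof}
In a sequence of independent labeled Gaussian points, compare the first point with $y=-1$ to the first point with $h=-1$. They coincide unless $y\ne h$ at the first point where either is $-1$. This has probability at most $\err(h)/p(t)$. So at a cost of $900\cdot10^{-5}$ in total variation, we may draw all $900$ summands from $N(0,I)$ conditioned on $h=-1$.

This conditioning affects only the depth. Hence the anchor's component orthogonal to $w$ is $N(0,I-ww^\top)$ and is independent of its depth $A$. By Fact~\ref{fact tail}, $A$ has mean in $[15\tau,30\tau]$ and variance at most $1$. By Chebyshev's inequality, conditioning on $A\in[10\tau,35\tau]$ costs at most a further $1/25$.
\end{proof}

\subsection{Finding a Point near the Boundary}

A slab of small width $r$ around the boundary has mass about $r\phi(t)$. Noise of total mass $\gamma$ can therefore shift the boundary by about $\gamma/\phi(t)$. Our main lemma says that a single search attains this accuracy.

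\begin{lemma}\label{lm cross}
There are constants $c,C>0$ such that the following holds. Let $h=h_{w,t}\in H$, and suppose that $\max\{\err(h),\eps\}\le\gamma\le c\,p(t)$ and $p(t)\le\hat p\le16p(t)$. Let $a$ be an ideal anchor for $h$, and let $g\sim N(0,I)$ be independent of it. With probability at least $1-10^{-5}$, the point $x$ returned by \textup{\textsc{Cross}}$(a,g)$ satisfies
\[
|w\cdot x+t|\le r:=C\gamma/\phi(t).
\]
\end{lemma}

\begin{proof}
Condition on the depth $A$ of $a$, and let $G\sim N(0,1)$ be the depth of $g$. The depth of $x(\lambda)$ is
\[
s(\lambda)=\lambda A+\sqrt{1-\lambda^2}\,G .
\]
Fact~\ref{fact tail} gives $L=\Theta(\tau^2)$, so $\rho:=A/L=\Theta(1/\tau)$. Put $T=\max\{t,5\}+\rho$. Then $T^2=t^2+O(1)$, so $\phi(T)=\Omega(\phi(t))$. No implied constant in this proof depends on $c$ or $C$.

Fact~\ref{fact tail} also gives $C\eps\le r\le2Cc/\tau$. Taking $C$ large and then $c$ small, we get $\eps\rho\le r\le\rho$. Hence there is an integer $0\le j\le\lceil\log_2(1/\eps)\rceil$ with $r/2<2^{-j}\rho\le r$. Let $\Lambda$ be the set of multiples of $2^{-j}/(2L)$ in $[-1/2,1/2]$. The walk and the first $j$ bisections use only parameters in $\Lambda$. No point is queried twice, so we may draw the answers for all of $\Lambda$ in advance. Call $\lambda\in\Lambda$ \emph{bad} if $|s(\lambda)|\le T$ and the answer at $x(\lambda)$ differs from $h(x(\lambda))$.

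\medskip\noindent\emph{The search succeeds if $|G|\le5$ and no parameter is bad.}
Since $A\ge10\tau$, we have $s(-1/2)<t<s(1/2)$, and $0<s'\le2A$ on $[-1/2,1/2]$. So each step of the walk changes the depth by at most $\rho$. With correct answers, the walk starts at depth $G$, moves toward depth $t$, and stops as soon as it crosses $t$. All these depths, and those between them, lie in $[-T,T]$, where the answers on $\Lambda$ are indeed correct. After $j$ bisections, the current interval thus contains the solution of $s(\lambda)=t$, and $|s-t|\le2^{-j}\rho\le r$ throughout it. Later bisections stay inside this interval, whatever answers they receive.

\medskip\noindent\emph{Bad parameters are unlikely.}
Let $\eta(s)$ be the probability that $y\ne h$ at the point $-sw+z$, where $z\sim N(0,I-ww^\top)$. Then $\int\eta\phi=\err(h)\le\gamma$. Fix $\lambda\in\Lambda$. The components of $a$ and $g$ orthogonal to $w$ are independent copies of $N(0,I-ww^\top)$. So the orthogonal component of $x(\lambda)$ has this same law, and it is independent of $s(\lambda)$. The depth $s(\lambda)\sim N(\lambda A,1-\lambda^2)$ has density at most $2\phi(s-\lambda A)$. The means $\lambda A$, for $\lambda\in\Lambda$, are spaced $2^{-j}\rho/2>r/4$ apart. As $\phi$ is unimodal, $\sum_{\lambda\in\Lambda}\phi(s-\lambda A)\le\phi(0)+4/r=O(1/r)$ for every $s$. Therefore
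\[
\pr(\text{some $\lambda$ is bad})\le\int_{-T}^{T}\eta(s)\sum_{\lambda\in\Lambda}2\phi(s-\lambda A)\,ds
\le O(1/r)\cdot\frac{\gamma}{\phi(T)}=O(1/C).
\]
Since $\pr(|G|>5)<10^{-6}$, the lemma follows for large enough $C$.
\end{proof}

\subsection{Fitting a Hyperplane}

The points $x_i$ are not Gaussian, since they contain multiples of $a$ that depend on the answers. The constraint $v\cdot a=-1$ makes these multiples cancel when two feasible solutions are compared. The following lemma is deterministic.

\begin{lemma}\label{lm fit}
Let $g_1,\dots,g_n$ satisfy \eqref{eq design} for all unit $u$, and let $x_i=\lambda_ia+\sqrt{1-\lambda_i^2}\,g_i$ with arbitrary $|\lambda_i|\le1/2$. Let $w$ be a unit vector with $A:=-w\cdot a>0$. If $|w\cdot x_i+t|\le r$ for all $i$ outside a set $B$ of size at most $10^{-4}n$, then every minimizer $(v,b)$ in Line~\ref{line lp} of Algorithm~\ref{alg main} satisfies $\big\|v/\norm v-w\big\|\le50r$.
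\end{lemma}

\begin{proof}
Put $\Delta=Av-w$, $\kappa=Ab-t$, and $\xi=\norm\Delta+|\kappa|$. Let $e_i=w\cdot x_i+t$. Since $\Delta\cdot a=0$,
\[
D_i:=A(v\cdot x_i+b)-e_i=\sqrt{1-\lambda_i^2}\;\Delta\cdot g_i+\kappa .
\]
The pair $(w,t)/A$ is feasible, so $\sum_i(|e_i+D_i|-|e_i|)\le0$. The $i$-th term is at least $|D_i|-2r$ for $i\notin B$, and at least $-|D_i|$ for $i\in B$. Hence
\begin{equation}\label{eq fit}
\sum_{i}|D_i|\le2nr+2\sum_{i\in B}|D_i| .
\end{equation}
Apply the second part of \eqref{eq design} to $u=\sgn(\kappa)\Delta/\norm\Delta$, where $\sgn(0)=1$ and $u$ is arbitrary if $\Delta=0$. It gives at least $n/7$ indices with $|D_i|\ge\frac{\sqrt3}2\xi$, so $\sum_i|D_i|\ge0.12\,n\xi$. The first part of \eqref{eq design} and Cauchy--Schwarz give
\[
\sum_{i\in B}|D_i|\le\sqrt{4n|B|}\,\norm\Delta+|B||\kappa|\le0.02\,n\xi .
\]
Now \eqref{eq fit} yields $\norm{Av-w}\le\xi\le25r$. Normalizing $Av$ at most doubles its distance to $w$.
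\end{proof}

\subsection{Completing the Proof}\label{sec finish}

From now on, let $\gamma=\opt+\eps$. We first analyze one trial of Algorithm~\ref{alg main}.

\begin{lemma}\label{lm trial}
There are constants $c_0,C_0>0$ such that if $\gamma\le c_0p$ and $p\le\hat p\le16p$, then with probability at least $3/4$ a trial produces a pair $(\hat w,\hat t)$ within distance $R:=C_0\gamma/\phi(t^*)$ of $(w^*,t^*)$.
\end{lemma}

\begin{proof}
Let $c,C$ be as in Lemma~\ref{lm cross}, and put $r=C\gamma/\phi(t^*)$ and $\gamma'=(1+150C)\gamma$. Take $c_0$ small enough that $\gamma'\le\min\{c,10^{-5}\}\,p$.

By Lemma~\ref{lm anchor}, we may treat $a$ as an ideal anchor for $h^*$ at a cost of $0.05$ in probability. By Lemma~\ref{lm cross}, the expected number of $i$ with $|w^*\cdot x_i+t^*|>r$ is then at most $10^{-5}n$. By Markov's inequality, which needs no independence between the searches, this number exceeds $10^{-4}n$ with probability at most $0.1$. Fact~\ref{fact design} and Lemma~\ref{lm fit} now show that $\norm{\hat w-w^*}\le50r$, except with total probability $0.16$.

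Fix such a $\hat w$. The halfspace $h_{\hat w,t^*}$ has bias $p$, and by Fact~\ref{fact distance} its error is at most $\gamma'$. Since $a'$ and $g'$ are independent of $\hat w$, we can apply Lemmas~\ref{lm anchor} and~\ref{lm cross} to this halfspace. Except with probability $0.06$, the point $x'=\textsc{Cross}(a',g')$ satisfies $|\hat t-t^*|=|\hat w\cdot x'+t^*|\le C\gamma'/\phi(t^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th main}]
It suffices to achieve error $O(\gamma)$, since we can then divide $\eps$ by a constant. Decrease $c_0$ if necessary so that $c_0\le1/4$ and $6C_0c_0\le1$.

Let $q=\pr(y(x)=-1)$ for Gaussian $x$. Since $\err(h_{w,t})\to q$ as $t\to\infty$, we have $|p-q|\le\opt\le q$. Thus $p/2\le q\le p+\opt$. Let $N'$ be the number of queries Line~\ref{line sample} would make without its cutoff, so that $N=\min\{N',\lceil k/\eps\rceil\}$. By Chernoff bounds, $k/(2q)\le N'\le2k/q$ with probability at least $1-\delta/2$. Condition on such a value of $N'$. This does not affect the joint law of the negative examples, which are independent of their arrival times. We then have
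\[
N=O(k\min\{1/p,1/\eps\})\qquad\text{and}\qquad p\le\hat p\le\max\{8q,4\eps\}\le8(p+\gamma).
\]

Suppose first that $\gamma>c_0p$. The output always has bias at most $\hat p$, so its error is at most $q+\hat p=O(\gamma)$.

Suppose now that $\gamma\le c_0p$. Then $q\ge2\eps$, so $N'\le k/\eps$ and the trials are run. Also $\hat p\le16p$. The trials are independent, so by Lemma~\ref{lm trial} and a Chernoff bound, with probability at least $1-\delta/2$ more than half of the pairs lie within $R$ of $(w^*,t^*)$. Each of these has median distance at most $2R$, and hence so does the selected pair. Two majorities intersect, so the selected pair is within $3R$ of $(w^*,t^*)$. Replacing $\hat t$ by $\max\{\hat t,t_0\}$ preserves this, because $t_0\le t^*$. Fact~\ref{fact tail} gives $3Rt^*\le6C_0c_0\le1$, so Fact~\ref{fact distance} applies and
\[
\err(\hat h)\le\opt+9R\,\phi(t^*)=O(\gamma).
\]

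Finally, $\hat p\ge\min\{1/2,\eps\}$ in every run, so each of the $K(n+1)$ searches makes $O(\log(2/\eps))$ queries. Adding $N$ gives the bound $M$. Apart from elementary computations, the algorithm solves $K$ linear programs with $O(d)$ variables and constraints, so it takes $\poly(d,M)$ time.\footnote{We count operations on real numbers. Exact minimization is unnecessary: the ellipsoid method finds the minimum over feasible $(v,b)$ in the unit ball to additive error $\eps$ in polynomial time. This ball contains $(w^*,t^*)/A$, and the error adds only $A\eps=O(r)$ to the right side of \eqref{eq fit}.}
\end{proof}

\section{The Limits of Label Queries: Proof of Theorem~\ref{th low}}

Following~\cite{DKM24}, we show that a pool-based learner finds few negative points. We bound the probability that $k$ given points are all negative by looking only at their normalized sum. We then finish by counting the possible outputs, using the next lemma. Throughout, $p=p(t)$ and $\tau=1+t$.

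\begin{lemma}\label{lm orthogonal}
If $w,\hat w$ are unit vectors with $|w\cdot\hat w|\le1/50$, then every function of $\hat w\cdot x$ disagrees with $h_{w,t}$ with probability greater than $p/2$.
\end{lemma}

\begin{proof}
Let $Z=-\hat w\cdot x$ and $\alpha=w\cdot\hat w$. Given $Z$, the depth of $x$ is $N(\alpha Z,1-\alpha^2)$. Let $f(Z)$ be the probability that it exceeds $t$. If $|Z|\le10\tau$, then $\alpha Z\le t+1/5$, so $f(Z)\le0.6$, and any prediction errs with conditional probability at least $\frac23f(Z)$. By Fact~\ref{fact tail}, $\E[\,|Z|\mid h_{w,t}(x)=-1]\le|\alpha|\tau+1\le2\tau$. Markov's inequality gives $\E[f(Z)\mathbf 1\{|Z|\le10\tau\}]\ge\frac45p$, so the error is at least $\frac8{15}p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th low}]
Let $k=\lfloor d/(10^5\tau^4\ln m)\rfloor$. For small $c$, Fact~\ref{fact tail} shows that $k\ge1$ and that the query budget $Q$ is at most $k/(100\tau p)$. Take the target $h_{w,t}$ with $w$ uniform on the unit sphere. We use the cap bound $\pr(w\cdot u\ge s)\le e^{-ds^2/2}$, valid for unit $u$ and $s\ge0$ \cite[Lemma~2.2]{Bal97}.

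For a set $J$ of $k$ pool points, the vector $a_J=k^{-1/2}\sum_{x\in J}x$ is standard Gaussian. By the chi-squared tail bound, $\norm{a_J}^2\le(1+\tau^{-2})d$ for all $J$, except with probability $m^ke^{-d/(8\tau^4)}\le0.01$. Fix such a pool and the learner's random bits, and assume that no query is repeated. If all points of $J$ are negative, then $-w\cdot a_J\ge t\sqrt k$. By the cap bound and Fact~\ref{fact tail}, this has probability at most
\[
\exp\Big(-\frac{kt^2}{2(1+\tau^{-2})}\Big)\le e^{-k(t^2-1)/2}\le(5\tau p)^k .
\]
The times of the first $k$ negative answers determine which points received them. So the learner sees $k$ negative answers with probability at most $\binom Qk(5\tau p)^k\le(5e/100)^k\le0.14$.

A run with fewer than $k$ negative answers is determined by the set of points that received them. Such runs therefore have at most $m^k$ possible outputs. Except with probability $2m^ke^{-d/5000}\le0.01$, the normals $\hat w$ of all these outputs satisfy $|w\cdot\hat w|\le1/50$. By Lemma~\ref{lm orthogonal}, the learner has error greater than $p/2$ with overall probability at least $0.84$. By averaging, the same holds for some fixed $w$.
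\end{proof}

\begin{thebibliography}{DKKTZ24}\small

\bibitem[ABL17]{ABL17} P.~Awasthi, M.-F. Balcan, and P.~M. Long. The power of localization for efficiently learning linear separators with noise. \emph{J. ACM}, 63(6), 2017.

\bibitem[Ang88]{Ang88} D.~Angluin. Queries and concept learning. \emph{Machine Learning}, 2, 1988.

\bibitem[Bal97]{Bal97} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press, 1997.

\bibitem[Bau91]{Bau91} E.~B. Baum. Neural net algorithms that learn in polynomial time from examples and queries. \emph{IEEE Trans. Neural Networks}, 2(1), 1991.

\bibitem[BLR93]{BLR93} M.~Blum, M.~Luby, and R.~Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. Syst. Sci.}, 47(3), 1993.

\bibitem[CHK17]{CHK17} L.~Chen, H.~Hassani, and A.~Karbasi. Near-optimal active learning of halfspaces via query synthesis in the noisy setting. In \emph{AAAI}, 2017.

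\bibitem[CT05]{CT05} E.~J. Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory}, 51(12), 2005.

\bibitem[DKKTZ24]{DKK24} I.~Diakonikolas, D.~M. Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Agnostically learning multi-index models with queries. In \emph{FOCS}, 2024.

\bibitem[DKLZ24]{DKLZ24} I.~Diakonikolas, D.~M. Kane, S.~Liu, and N.~Zarifis. Efficient testable learning of general halfspaces with adversarial label noise. arXiv:2408.17165, 2024.

\bibitem[DKM24]{DKM24} I.~Diakonikolas, D.~M. Kane, and M.~Ma. Active learning of general halfspaces: Label queries vs membership queries. In \emph{NeurIPS}, 2024. arXiv:2501.00508.

\bibitem[DKM26]{DKM26} I.~Diakonikolas, D.~M. Kane, and M.~Ma. Robust regression of general ReLUs with queries. arXiv:2606.11130, 2026.

\bibitem[DKS18]{DKS18} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Learning geometric concepts with nasty noise. In \emph{STOC}, 2018.

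\bibitem[DKTZ22]{DKTZ22} I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Learning general halfspaces with adversarial label noise via online gradient descent. In \emph{ICML}, 2022.

\bibitem[DMT07]{DMT07} C.~Dwork, F.~McSherry, and K.~Talwar. The price of privacy and the limits of LP decoding. In \emph{STOC}, 2007.

\bibitem[IM65]{IM65} K.~It\^o and H.~P. McKean. \emph{Diffusion Processes and Their Sample Paths}. Springer, 1965.

\bibitem[KMT93]{KMT93} S.~R. Kulkarni, S.~K. Mitter, and J.~N. Tsitsiklis. Active learning using arbitrary binary valued queries. \emph{Machine Learning}, 11, 1993.

\bibitem[KP19]{KP19} S.~Karmalkar and E.~Price. Compressed sensing with adversarial sparse noise via L1 regression. In \emph{SOSA}, 2019.

\bibitem[LM05]{LM05} D.~Lowd and C.~Meek. Adversarial learning. In \emph{KDD}, 2005.

\bibitem[NY83]{NY83} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

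\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[YZ17]{YZ17} S.~Yan and C.~Zhang. Revisiting Perceptron: Efficient and label-optimal learning of halfspaces. In \emph{NeurIPS}, 2017.

\bibitem[Zhe26]{Zhe26} Z.~Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344, 2026.

\end{thebibliography}

\appendix

\section{Omitted Proofs from Section~\ref{sec prelim}}\label{app facts}

\begin{proof}[Proof of Fact~\ref{fact tail}]
Let $\mu=\phi(t)/p(t)$. Komatsu's inequality (see~\cite{IM65}) states that $t+\sqrt{t^2+2}\le2\mu\le t+\sqrt{t^2+4}$, so $\tau\le2\mu\le2\tau$. By integration, the conditioned normal has mean $\mu\ge t$ and second moment $1+t\mu$. Its variance is therefore $1+t\mu-\mu^2\le1$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact distance}]
First change $w$ to $w'$, as in \cite[Lemma~4.2]{DKS18}. Let $\theta$ be their angle, and project onto a plane containing both (add a dummy coordinate if $d=1$). The halfspaces $h_{w,t}$ and $h_{w',t}$ agree on the disk of radius $t$ about the origin, whose complement has mass $e^{-t^2/2}=\sqrt{2\pi}\,\phi(t)$. On each larger circle, their negative sets are arcs that differ by a rotation through $\theta$. So they disagree on at most a fraction $\theta/\pi\le\norm{w-w'}/2$ of that circle. Next change $t$ to $t'$. This affects mass at most $e\,\phi(t)|t-t'|$, because $\phi(s)\le\phi(t)e^{t|s-t|}$ for all $s$.
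\end{proof}

\begin{proof}[Proof of Fact~\ref{fact design}]
An $n\times d$ standard Gaussian matrix has operator norm at most $\sqrt n+O(\sqrt d)$ with probability at least $0.995$ \cite[Theorem~4.6.1]{Ver18}. This gives the first inequality. Halfspaces have VC dimension $d+1$, so with probability at least $0.995$ the empirical measure of every halfspace is within $O(\sqrt{d/n})$ of its Gaussian measure \cite[Theorem~8.3.23]{Ver18}. Since $p(1)>0.15>1/7$, this gives the second.
\end{proof}

\end{document}
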